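# Distributed Newton tracking for time-varying convex optimization with a near-optimal number of communication rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the tracking of the minimizer of a smooth, strongly convex cost, sampled with period $h$, on a network with $n$ nodes and diameter $\Delta$. The distributed Newton method with backward Euler prediction attains an $O(h^4)$ error only if its number of communication rounds per sample grows without bound as $h\to0$. We prove that $O(\Delta+\sqrt n\log n)$ rounds, with messages of the same size, suffice for all small $h$ and every initial point. This count is independent of $h$, the condition number and the local dimension. Our method uses exact arithmetic, knowledge of the graph and the problem constants, and periodic preprocessing of an old Hessian at one node. The count is nearly optimal in the worst case. Even for an $o(h^2)$ error, deterministic methods need $\Delta$ rounds, and those whose messages depend continuously on the current data need $\Omega(\sqrt{n/\log n})$ rounds on some graphs of logarithmic diameter.

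**Keywords:** time-varying optimization; prediction-correction strategy; distributed Newton method; round complexity

**Mathematics Subject Classification:** 49M15, 68W15, 90C25

## 1. Introduction

In time-varying distributed optimization, the nodes of a network follow the minimizer of a cost that changes while they compute. Such problems arise in power systems, robotics and resource allocation [2]. The cost is sampled at times $t_k=kh$, and all communication for one sample must end before the next arrives. The number of consecutive communication rounds per sample therefore limits how small $h$ can be.

Prediction-correction methods forecast the next minimizer and refine the forecast once the new cost is known. In the centralized setting, one Newton correction turns an $O(h^2)$ forecast into an $O(h^4)$ estimate [3]. Simonetto et al. [4] decentralized this scheme by truncating a series for the inverse Hessian, following [5]. Sun, Zhu and Xu [1] combined that correction with the prediction $2\mathbf x_k-\mathbf x_{k-1}$ in their algorithm DeNSP. For a close enough initial point, their Theorem 1 bounds the asymptotic error by an $O(h^4)$ term plus an $O(h^2)$ term. With unit step size, the latter disappears as the truncation level $K$ tends to infinity. Each level costs a round, and an $O(h^4)$ error requires $K=\Omega(\log(1/h))$; see Section 5.

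Extrapolation of order $q$ gives $O(h^q)$ forecasts for smoother trajectories. This was shown in [6] for a time-invariant Hessian and in general by Kamijima, Marumo and Takeda [7]. With an accelerated gradient corrector, the guarantee reaches Newton accuracy $O(h^{2q})$ after order $\sqrt\kappa\log(1/h)$ rounds, where $\kappa$ is the condition number.

The dependence on $h$ can be removed by applying an inverse exactly, either through finite-time graph filters [8, 9] or by collecting the gradient at one node. The general round bounds for these approaches are at least linear in $n$. Distributed Laplacian solvers reach accuracy $\epsilon$ in $n^{o(1)}(\sqrt n+\Delta)\log(1/\epsilon)$ rounds [10], and faster on favorable graphs [11]. They use short bit strings and no preprocessing, but they do not cover general Hessians and their cost grows with the accuracy.

Our contributions, in the communication model of Section 2, are the following.

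1) We show that, after preprocessing, the inverse of any positive definite matrix supported on the network can be applied exactly in $O(\Delta+\sqrt n\log n)$ rounds.

2) Under the curvature and smoothness assumptions of [1], we obtain an $O(h^4)$ error with this order of rounds per sample, preprocessing traffic included, for small $h$ and any initial point. If the trajectory has a bounded $q$-th derivative, $O(q)$ times as many rounds give $O(h^{2q})$.

3) For deterministic methods with continuous messages and fixed $q$, we prove that the count is optimal in the worst case up to a factor $O(\log^{3/2}n)$. The order $2q$ is optimal for deterministic methods that evaluate one gradient and one Hessian per sample.

The first result combines the block Krylov projections of Eberly et al. [12] with the routing techniques of Leighton and Rao [13] and Leighton, Maggs and Rao [14]. The round lower bound adapts the graphs of [15, 16] and counts real-valued messages in the spirit of Abelson [17]. Reusing an old Hessian is a classical device; see [18]. To our knowledge, the resulting exact solver and round bounds for tracking are new.

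Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states its guarantees. Section 5 compares it with DeNSP on an example, and Section 6 concludes. The proofs are in the Supplementary.

## 2. Preliminaries

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and diameter $\Delta$. Node $i$ controls $\mathbf x^i\in\mathbb R^p$. As in [1, 4], the target is

$$\mathbf x^*(t)=\arg\min_{\mathbf x\in\mathbb R^{np}}F(\mathbf x;t),\qquad F(\mathbf x;t)=\sum_{i\in V}f^i(\mathbf x^i;t)+g(\mathbf x;t),\tag{2.1}$$

where

$$g(\mathbf x;t)=\sum_{i\in V}g^{i,i}(\mathbf x^i;t)+\sum_{(i,j)\in E}g^{i,j}(\mathbf x^i,\mathbf x^j;t).$$

In resource allocation, for example, $f^i$ is a private cost and $g^{i,j}$ penalizes the violation of a link constraint. The Hessian of $F$ is *supported on $\mathcal G$*: its $p\times p$ block $(i,j)$ vanishes unless $i=j$ or $(i,j)\in E$.

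At time $t_k$, each node gains access to the current terms of (2.1) that contain its variable. The nodes then run synchronous rounds, after which node $i$ outputs $\mathbf x_k^i$. In a round, each node sends each neighbor $b$ vectors of $\mathbb R^p$, using zeros when idle. Different neighbors may receive different messages. The bandwidth $b$ is an integer with $1\le b\le n$. DeNSP uses $K+1$ rounds with $b=1$, which is also the value used in Section 1.

The nodes know $\mathcal G$, $h$ and the constants of Section 4. Arithmetic is exact, and local computation and memory are not charged.

A discontinuous encoding can pack arbitrarily much information into one real number, so a bandwidth lower bound needs a restriction. We call a deterministic method *regular* if, with earlier samples fixed, all messages of the current sample depend continuously on linear terms added to the current functions $f^i$. DeNSP and our algorithm are regular.

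**Notation:** Norms are Euclidean or induced, and $\log$ is the natural logarithm. We write $\mathbf x_k^*=\mathbf x^*(t_k)$ and

$$R=\Delta+\sqrt{n/b}\,\log n .$$

Constants hidden in round counts are absolute.

## 3. Algorithm

### 3.1. Applying an inverse exactly

The following identity is a variant of the block Krylov factorization in [12]. It reduces an inverse to a short sequence of local products and several small dense products that are independent of one another.

**Lemma 1.** *Let $\mathbf H\in\mathbb R^{\nu p\times\nu p}$ be symmetric positive definite. Split its $\nu$ block indices into $s$ groups of at most $C$ members each. Let $\mathbf U\in\mathbb R^{\nu p\times sp}$ copy the $j$-th block of a vector to every member of group $j$. Put $N=4C-3$ and $\pi_a(z)=\sum_{j=0}^{2C-2}a^jz^j$. There are an invertible diagonal matrix $\boldsymbol\Lambda$ and matrices $\boldsymbol\Omega_a\in\mathbb R^{sp\times sp}$ such that, with $\mathbf A=\boldsymbol\Lambda\mathbf H\boldsymbol\Lambda$,*

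$$\mathbf H^{-1}=\boldsymbol\Lambda\sum_{a=1}^{N}\pi_a(\mathbf A)\,\mathbf U\boldsymbol\Omega_a\mathbf U^T\pi_a(\mathbf A)\,\boldsymbol\Lambda .\tag{3.1}$$

*Proof.* See Supplementary A.1. □

We take $C\approx\sqrt{n/b}$. In a well-connected part of the graph, the $N$ dense products can be spread over the nodes without overloading any link. Every graph splits into such parts once a small separator is removed, and the separator is handled by a Schur complement.

**Proposition 1.** *There is a schedule of $O(R)$ rounds, depending only on $\mathcal G$ and $b$, with the following property. From any symmetric positive definite $\mathbf H$ supported on $\mathcal G$, one can compute $O(n^2p^2)$ coefficients and assign them to the nodes. Given these coefficients and their own blocks of any $\mathbf u\in\mathbb R^{np}$, the nodes obtain their blocks of $\mathbf H^{-1}\mathbf u$ by running the schedule. All messages are linear in $\mathbf u$.*

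*Proof.* See Supplementary A.2 and A.3. □

### 3.2. Prediction and correction

Fix an integer $q\ge2$. We use the extrapolation of [7],

$$\mathbf y_k=\sum_{j=1}^q(-1)^{j-1}\binom qj\mathbf x_{k-j},\tag{3.2}$$

which for $q=2$ is the backward Euler prediction of [1]. After one exchange with its neighbors, each node evaluates its block row of

$$\mathbf u_k=\nabla_{\mathbf x}F(\mathbf y_k;t_k),\qquad \mathbf H_k=\nabla_{\mathbf{xx}}F(\mathbf y_k;t_k).$$

The coefficients of Proposition 1 are prepared in the background, using one round per sample. Fix $T\ge q$ such that $T$ rounds suffice for node 1 to collect a Hessian and send out the corresponding coefficients. Pipelining along shortest paths allows $T=O(n^2p+q)$.

If this process begins after sample $k_0$ and restarts every $T$ samples, then at each sample $k\ge k_0+T$ the nodes can apply $\mathbf H_{\tau(k)}^{-1}$, where

$$\tau(k)=k_0+T\left(\left\lfloor\frac{k-k_0}{T}\right\rfloor-1\right),\qquad T\le k-\tau(k)<2T.$$

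Iterative refinement compensates for the age of this matrix:

$$\mathbf c_{(0)}=0,\qquad \mathbf c_{(j+1)}=\mathbf c_{(j)}+\mathbf H_{\tau(k)}^{-1}\big(\mathbf u_k-\mathbf H_k\mathbf c_{(j)}\big),\qquad \mathbf x_k=\mathbf y_k-\mathbf c_{(q+1)}.\tag{3.3}$$

An initial phase of gradient steps removes the need for a good starting point. The constants $m_1$, $M$ and $r$ are specified in Section 4.

**Algorithm 1.** Input: any $\mathbf x_0$. Set $k_0=\infty$. For $k=1,2,\ldots$:

1. If $k>k_0$, run one background round for the latest of $\mathbf H_{k_0},\mathbf H_{k_0+T},\ldots$ whose index is less than $k$.
2. If $k<k_0+T$, set $\mathbf y_k=\mathbf x_{k-1}$. Otherwise use (3.2).
3. Exchange $\mathbf y_k^i$ with the neighbors and evaluate $\mathbf u_k$ and $\mathbf H_k$.
4. If $k<k_0+T$, set $\mathbf x_k=\mathbf y_k-\mathbf u_k/M$. Otherwise use (3.3).
5. If $k_0=\infty$, sum and broadcast $\|\mathbf u_k\|^2$ on a breadth-first tree, and set $k_0=k$ if $\|\mathbf u_k\|\le m_1r$.

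## 4. Convergence analysis

All local functions are twice differentiable in $\mathbf x$. The constants below are positive, and the bounds hold for all $\mathbf x$ and $t\ge0$.

**Assumption 1.** $m_1\mathbf I\preceq\nabla_{\mathbf x^i\mathbf x^i}f^i\preceq M_1\mathbf I$ *for every node $i$.*

**Assumption 2.** $0\preceq\nabla_{\mathbf{xx}}g\preceq L_1\mathbf I$.

**Assumption 3.** *The gradient $\nabla_{\mathbf x}F$ is twice continuously differentiable in $(\mathbf x,t)$, and*

$$\|\nabla_{t\mathbf x}F\|\le D_0,\quad\|\nabla_{\mathbf{xxx}}F\|\le D_1,\quad\|\nabla_{\mathbf xt\mathbf x}F\|\le D_2,\quad\|\nabla_{tt\mathbf x}F\|\le D_3 .$$

These are the assumptions of [1] without its uniform bound on $\|\nabla_{\mathbf x}F\|$, which no strongly convex function on $\mathbb R^{np}$ satisfies. Put

$$M=M_1+L_1,\qquad\kappa=\frac M{m_1},\qquad v=\frac{D_0}{m_1},\qquad\alpha=\frac{D_1}{2m_1},\qquad r=\frac{m_1}{2^{2q+1}D_1}.$$

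**Assumption 4.** *The trajectory $\mathbf x^*$ is $q$ times continuously differentiable, with $\|d^q\mathbf x^*/dt^q\|\le\sigma_q$.*

For $q=2$ this follows from Assumptions 1–3. Indeed, differentiating $\nabla_{\mathbf x}F(\mathbf x^*(t);t)=0$ once gives $\|\dot{\mathbf x}^*\|\le v$. Differentiating again gives the admissible value $\sigma_2=(D_1v^2+2D_2v+D_3)/m_1$.

Write $e_k=\|\mathbf y_k-\mathbf x_k^*\|$ and $\varepsilon_k=\|\mathbf x_k-\mathbf x_k^*\|$.

**Proposition 2.** *Under Assumptions 1–4, for $k\ge k_0+T$,*

$$e_k\le(2^q-1)\max_{1\le j\le q}\varepsilon_{k-j}+\sigma_qh^q,\tag{4.1}$$

$$\varepsilon_k\le\alpha e_k^2+\eta_k^{q+1}(e_k+\alpha e_k^2),\tag{4.2}$$

*where $\eta_k=\big[D_1(e_k+e_{\tau(k)})+2Th(D_1v+D_2)\big]/m_1$.*

*Proof.* See Supplementary A.4. □

**Theorem 1.** *Let Assumptions 1–4 hold, and let $h$ satisfy*

$$\kappa^2vh<r,\qquad\sigma_qh^q\le r,\qquad 8Th(D_1v+D_2)\le m_1 .\tag{4.3}$$

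*In the model of Section 2, Algorithm 1 uses one gradient evaluation, one Hessian evaluation and*

$$O\Big(q\big(\Delta+\sqrt{n/b}\,\log n\big)\Big)$$

*rounds at each sample. For every $\mathbf x_0$,*

$$\limsup_{k\to\infty}\|\mathbf x_k-\mathbf x^*(t_k)\|\le\frac{D_1\sigma_q^2}{2m_1}h^{2q}+O(h^{2q+1}).\tag{4.4}$$

*The constant in the remainder depends only on $q$, $T$ and the constants in the assumptions. In particular, $q=2$ gives an $O(h^4)$ error under Assumptions 1–3 alone.*

*Proof.* See Supplementary A.5. □

The leading term in (4.4) is the usual bound for an exact centralized Newton step from a forecast with error $\sigma_qh^q$. The next theorem shows that little can be saved.

**Theorem 2.** *Fix $q\ge2$ and the constants in Assumptions 1–4, and let $0<h\le1$. In each case below there is $c>0$, independent of $h$ and of the method, such that some cost satisfying Assumptions 1–4 forces the stated error at every $k\ge1$.*

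*(a) On any graph, a deterministic method with fewer than $\Delta$ rounds per sample has $\varepsilon_k\ge ch^q$.*

*(b) Let $J\ge2$ be an integer, $n\ge16Jb$ and $\ell=\lfloor\frac12\sqrt{n/(Jb)}\rfloor$. There is a graph with $n$ nodes and diameter at most $2J\lceil\ell^{1/J}\rceil+2$ on which a regular method with fewer than $\ell$ rounds per sample has $\varepsilon_k\ge ch^q$.*

*(c) Let $m_1<M_1$. A deterministic method that accesses each $f^i(\cdot\,;t_k)$ only through its gradient and Hessian at one point has $\varepsilon_k\ge ch^{2q}$, however many rounds it uses.*

*Proof.* See Supplementary A.6. □

Parts (a) and (b) allow the nodes to know their current local functions completely. Taking $J=\lceil\log_2n\rceil$ in (b) gives diameter $O(\log n)$ and $\ell=\Omega(\sqrt{n/(b\log n)})$.

Thus fix $q$ and consider the worst $n$-node network of diameter at most $\Delta$, where $4\lceil\log_2n\rceil+2\le\Delta<n$. The least number of rounds, independent of $h$, with which a regular method attains $O(h^{2q})$ lies between

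$$\Omega\Big(\Delta+\sqrt{n/(b\log n)}\Big)\quad\text{and}\quad O\Big(\Delta+\sqrt{n/b}\,\log n\Big).$$

Below the lower threshold, the order is at most $q$. On every individual graph with $\Delta\ge\sqrt{n/b}\log n$, the answer is $\Theta(\Delta)$.

The saving in rounds has a price. Node 1 performs dense linear algebra once every $T$ samples, and the range (4.3) shrinks as $\kappa$ and $T$ grow. The solver coefficients can be bounded independently of $h$, but we have no useful estimate of that bound and make no claim of floating-point stability.

## 5. Example

We compare the two methods analytically. Take two adjacent nodes, $p=1$, and

$$f^i=\frac{m_1}2(x^i-\sin t)^2,\qquad g=\frac{L_1}4(x^1-x^2)^2 .$$

Then $\mathbf x^*(t)=(\sin t,\sin t)$. Run DeNSP, as defined by (3.12), (3.15) and (3.16) of [1], with level $K$ and step size $\gamma\in(0,1]$. Its splitting matrix $\mathbf D^{-1}\mathbf B$ has eigenvalue $\rho=(1+2m_1/L_1)^{-1}$ on $(1,1)$. The mean error $a_k$ of the two nodes therefore obeys

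$$a_{k+1}=\beta\big(2a_k-a_{k-1}+2(1-\cos h)\sin t_k\big),\qquad\beta=1-\gamma+\gamma\rho^{K+1}.$$

Since $\rho^{K+1}\le\beta\le1$, for $h\le1$ we obtain

$$\limsup_k|a_k|\ge\tfrac12\rho^{K+1}(1-\cos h)\cos\tfrac12 .$$

Hence no fixed $K$ gives an $o(h^2)$ error, and an $O(h^4)$ error requires $K=\Omega(\log(1/h)/\log(1/\rho))$. The example also shows that the factor $\rho^{K+1}(1-\gamma)$ printed in (4.7) of [1] should be a sum, as it is in (6.63) there. On the same problem, Algorithm 1 attains $O(h^4)$ with an absolute constant number of rounds.

## 6. Conclusions

For small sampling periods and in exact arithmetic, Newton tracking accuracy can be reached with a number of rounds per sample determined by the network, its bandwidth and the prediction order alone. For regular methods, the count is optimal in the worst case up to logarithmic factors. Closing that gap and finding a well-conditioned version of (3.1) remain open.

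## Supplementary

### A.1. Proof of Lemma 1

We first choose $\boldsymbol\Lambda$ so that $[\mathbf U,\mathbf{AU},\ldots,\mathbf A^{C-1}\mathbf U]$ has full row rank. For groups of equal size this follows from [12, Theorem 2.1]. We repeat its induction on $C$ to cover unequal sizes.

For $C=1$, take $\boldsymbol\Lambda=\mathbf I$. For $C>1$, we may assume that some group has $C$ members. Remove one member from each such group and list the removed indices last. Mark the retained indices with a prime and the removed ones with a double prime. Choose $\boldsymbol\Lambda'$ for the principal submatrix $\mathbf H'$ by induction, and put $\boldsymbol\Lambda=\operatorname{diag}(\boldsymbol\Lambda',\epsilon\mathbf I)$. At $\epsilon=0$ the Krylov matrix equals

$$\begin{pmatrix}\mathbf U'&\mathbf A'[\mathbf U',\ldots,(\mathbf A')^{C-2}\mathbf U']\\ \mathbf U''&0\end{pmatrix}.$$

The block $\mathbf U''$ has full row rank. So does the upper right block, since $\mathbf A'=\boldsymbol\Lambda'\mathbf H'\boldsymbol\Lambda'$ is invertible. Thus the whole matrix has full row rank, and this persists for small $\epsilon>0$.

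Its pseudoinverse supplies matrices $\mathbf Z_j$ with $\sum_{j=0}^{C-1}\mathbf A^j\mathbf U\mathbf Z_j=\mathbf I$. Put $\mathbf Z(z)=\sum_jz^j\mathbf Z_j$ and $\mathbf G(z)=(z\mathbf I-\mathbf A)^{-1}$. Then

$$\mathbf U\mathbf Z(z)-\mathbf I=\sum_j(z^j\mathbf I-\mathbf A^j)\mathbf U\mathbf Z_j=(z\mathbf I-\mathbf A)\mathbf X(z)$$

for a matrix polynomial $\mathbf X$, so $\mathbf{GUZ}=\mathbf G+\mathbf X$. Define

$$\mathbf Q(z)=\mathbf Z(z)\mathbf A^{-1}(z\mathbf I-\mathbf A)\mathbf Z(z)^T=\sum_l\mathbf Q_lz^l,$$

where $\mathbf Q_l=0$ for $l\ge2C$. Since $\mathbf G$ is symmetric and commutes with $\mathbf A$,

$$\mathbf{GUQ}\mathbf U^T\mathbf G=(\mathbf G+\mathbf X)\mathbf A^{-1}(z\mathbf I-\mathbf A)(\mathbf G+\mathbf X^T)=\mathbf A^{-1}\mathbf G+\text{a polynomial in }z.$$

Expand $\mathbf G=\sum_{j\ge0}\mathbf A^jz^{-j-1}$ for large $z$ and compare coefficients of $z^{-1}$:

$$\mathbf A^{-1}=\sum_{i,j=0}^{2C-2}\mathbf A^i\mathbf U\mathbf Q_{i+j+1}\mathbf U^T\mathbf A^j .$$

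The Vandermonde system $\sum_{a=1}^Na^l\boldsymbol\Omega_a=\mathbf Q_{l+1}$, $0\le l\le N-1$, has a unique solution. Substituting it and using $\mathbf H^{-1}=\boldsymbol\Lambda\mathbf A^{-1}\boldsymbol\Lambda$ gives (3.1). □

By compactness, each $\epsilon$ in the induction can be chosen uniformly over $m_1\mathbf I\preceq\mathbf H\preceq M\mathbf I$. The coefficients are then continuous, and hence bounded, on this set.

### A.2. Two graph lemmas

From now on $C=\lceil\sqrt{n/b}\rceil$, so $n/C\le bC$. For $X\subseteq P\subseteq V$, let $\partial_PX$ be the set of nodes of $P\setminus X$ adjacent to $X$. Call $P$ *expanding* if $|\partial_PX|>|X|/C$ whenever $0<|X|\le|P|/2$. The first lemma is the standard expander decomposition.

**Lemma 2.** *There is $S\subseteq V$ with $|S|\le bC\log_2n$ such that $V\setminus S$ splits into expanding parts with no edges between them.*

*Proof.* Start with the single part $V$. Whenever a part $P$ contains a violating set $X$, move $\partial_PX$ to $S$ and replace $P$ by $X$ and, if nonempty, $P\setminus(X\cup\partial_PX)$. Pay for the moved nodes by charging $1/C$ to each node of $X$. The part containing a charged node shrinks by at least half, so each node is charged at most $\log_2n$ times. Hence $|S|\le(n/C)\log_2n$. □

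The second lemma is a node-weighted form of the argument in [13].

**Lemma 3.** *Let $L=c_0C\log n$, with $c_0$ a sufficiently large absolute constant. For every expanding $P$, there is a probability distribution on rooted spanning trees of $\mathcal G[P]$ of depth at most $L$ under which every node has at most $L$ descendants in expectation, itself included.*

*Proof.* Let $\nu=|P|$. By the minimax theorem, it suffices to treat arbitrary weights $w_x\ge0$ with $\sum_xw_x=\nu$ and find one tree of depth at most $L$ with

$$\sum_xw_x\,\#\{\text{descendants of }x\}=\sum_xw(\gamma_x)\le L\nu .\tag{A.1}$$

Here $w(\gamma_x)$ is the total weight of the nodes on the path $\gamma_x$ from $x$ to the root.

*Step 1: a large ball.* Give node $x$ the length $\lambda_x=1+\lfloor w_x\rfloor$, so $\lambda(P)\le2\nu$. The length of a path is the sum over its nodes, and it bounds both the weight and the number of nodes of the path. Put

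$$\epsilon=\frac1{16C},\qquad j_0=\left\lceil\frac{\log(3\nu)}{\log(1+\epsilon)}\right\rceil=O(C\log n).$$

We claim that some node reaches more than $\nu/2$ nodes by paths of length at most $j_0$.

Suppose not, and start with $P'=P$. Pick $o\in P'$ and let $d(x)$ be the least length of a path from $o$ to $x$ within $P'$, or $\infty$ if there is none. For integers $j\ge0$, define within $P'$

$$X_j=\{x:d(x)\le j\},\qquad S_j=\{x:d(x)-\lambda_x\le j<d(x)\},\qquad\mu_j=1+\sum_{i=0}^{j-1}|S_i| .$$

Then $\partial_{P'}X_j\subseteq S_j$. A node $x$ lies in at most $\lambda_x$ of the sets $S_i$. Moreover, $X_j\cup S_j$ contains $o$ and every $S_i$ with $i\le j$. Therefore

$$\mu_j\le1+\lambda(X_j\cup S_j)\le\min\{3\nu,\,2\lambda(X_j\cup S_j)\}.$$

Some $j<j_0$ satisfies $|S_j|\le\epsilon\mu_j$, since otherwise $\mu_{j_0}>(1+\epsilon)^{j_0}\ge3\nu$. Delete this $X_j\cup S_j$ from $P'$, and repeat until $P'$ is empty.

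The deleted sets $S_j$ contain at most $2\epsilon\lambda(P)\le\nu/(4C)$ nodes in total. The deleted sets $X_j$ are pairwise nonadjacent, have at most $\nu/2$ nodes each, and cover at least $3\nu/4$ nodes. Some union $X$ of them has $\nu/4\le|X|\le\nu/2$: take a single set of size at least $\nu/4$ if there is one, and otherwise add sets until that size is reached. Then $|\partial_PX|\le\nu/(4C)\le|X|/C$, contradicting expansion. This proves the claim.

Begin with a shortest-path tree on the ball just found. Its depth and its path weights are at most $j_0$.

*Step 2: the remaining nodes.* Give each remaining node a balance $w_x$. At stage $l=0,1,\ldots$, let $Y_l$ be the set of nodes outside the tree, and let $I_l\subseteq Y_l$ consist of those adjacent to it. Since $|Y_l|<\nu/2$ and $\partial_P(Y_l\setminus I_l)\subseteq I_l$, expansion gives $|I_l|\ge|Y_l|/(2C)$.

Let $\theta_l$ be a median of the balances in $I_l$. Reduce each of these balances by $\theta_l$, stopping at zero. Attach each node of $I_l$ whose balance is now zero to a neighbor that entered the tree earliest.

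At least half of $I_l$ is attached, so $|Y_{l+1}|\le(1-1/(4C))|Y_l|$. The process thus ends after $O(C\log n)$ stages, each adding at most one to the depth. Also, at least half of $I_l$ pays the full amount $\theta_l$, so $\sum_l\theta_l|I_l|\le2\nu$.

Suppose $x$ is attached at stage $l$ and its parent at stage $i$, with $i=-1$ for the ball. Then $x$ pays only during stages $i+1,\ldots,l$, so $w_x\le\theta_{i+1}+\cdots+\theta_l$. By induction, $w(\gamma_x)\le j_0+\theta_0+\cdots+\theta_l$. Summing over $x$,

$$\sum_xw(\gamma_x)\le j_0\nu+\sum_l\theta_l|Y_l|\le(j_0+4C)\nu .$$

This gives (A.1) and the depth bound for large enough $c_0$. □

### A.3. Proof of Proposition 1

We use the routing theorem of [14]. If packets have prescribed simple paths with at most $d$ edges, and at most $c$ paths use any edge, then all can be delivered in $O(c+d)$ steps with at most one packet per edge per step. Splitting each edge into $b$ parallel copies and sharing its paths evenly gives $O(\lceil c/b\rceil+d)$ rounds in our model.

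*Step 1: groups in one part.* Let $P$ be a part from Lemma 2 with $\nu\ge2$ nodes; a singleton needs no communication. Take a spanning tree of $\mathcal G[P]$ of depth at most $L$. Split its depth-first preorder into $s=\lceil\nu/C\rceil\le2bC$ consecutive groups whose sizes differ by at most one. Each group has at most $C$ members, and at least $C/3$ if $s\ge2$.

To each group assign the portion of the depth-first tour between the first visits to its first and last members. It has fewer than $C$ downward steps, and hence at most $2C+L$ steps in all. Different portions share no directed edge. By pipelining partial sums forward and totals backward, all groups can simultaneously form $N$ sums of vectors and give the results to all their members in $O(N+C+L)=O(L)$ rounds. The same operation broadcasts $N$ vectors held by arbitrary members.

*Step 2: evaluating (3.1).* Apply Lemma 1 to $\mathbf H_{PP}$. The matrix $\mathbf A$ is supported on $\mathcal G[P]$, so a product with it takes one round. Given $\mathbf u_P$, proceed as follows.

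1. Compute $\mathbf A^j\boldsymbol\Lambda\mathbf u_P$ for $0\le j\le2C-2$. Each node now has its block of $\pi_a(\mathbf A)\boldsymbol\Lambda\mathbf u_P$ for every $a$.
2. By group sums, give each group its block of $\mathbf z_a=\mathbf U^T\pi_a(\mathbf A)\boldsymbol\Lambda\mathbf u_P$ for every $a$.
3. Give each group its block of $\mathbf z_a'=\boldsymbol\Omega_a\mathbf z_a$ for every $a$.
4. Evaluate $\boldsymbol\Lambda\sum_{j=0}^{2C-2}\mathbf A^j\big(\sum_aa^j\mathbf U\mathbf z_a'\big)$ by Horner's rule. The inner sums are local.

The result is $\mathbf H_{PP}^{-1}\mathbf u_P$. Operations 1, 2 and 4 take $O(L)$ rounds.

*Step 3: routing operation 3.* If $s=1$, one member multiplies and broadcasts. Otherwise, independently for each $a$, draw a tree from Lemma 3 and, independently of it, a uniformly random member of every group. These members send their blocks of $\mathbf z_a$ along the tree to its root. The root stores $\boldsymbol\Omega_a$ and returns the blocks of $\mathbf z_a'$ along the same paths. The groups then broadcast them.

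Let $\xi_{a,x}$ be the number of these $s$ paths through node $x$. Each node is selected with probability at most $3/C$, so $0\le\xi_{a,x}\le s$ and $\mathbb E\xi_{a,x}\le3L/C$. Using $e^y\le1+2y$ on $[0,1]$, independence and $N\le4C$,

$$\mathbb E\exp\Big(\frac1s\sum_a\xi_{a,x}\Big)\le\exp\Big(\frac{24L}s\Big).$$

By Markov's inequality and a union bound, some outcome satisfies

$$\sum_a\xi_{a,x}\le24L+s\log(2n)=O(bL)\qquad\text{for all }x\in P .$$

Fix such an outcome; it does not depend on $\mathbf H$. The paths have at most $L$ edges, so the routing theorem performs operation 3 in $O(L)$ rounds.

*Step 4: the separator.* Let $W=V\setminus S$. The matrix $\mathbf H_{WW}$ is block diagonal over the parts, and the parts use disjoint edges. Hence $\mathbf H_{WW}^{-1}$ can be applied in $O(L)$ rounds, which finishes the computation if $S$ is empty.

Otherwise $\boldsymbol\Sigma=\mathbf H_{SS}-\mathbf H_{SW}\mathbf H_{WW}^{-1}\mathbf H_{WS}$ is positive definite, and $\mathbf z=\mathbf H^{-1}\mathbf u$ is given by

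$$\mathbf z_S=\boldsymbol\Sigma^{-1}\big(\mathbf u_S-\mathbf H_{SW}\mathbf H_{WW}^{-1}\mathbf u_W\big),\qquad\mathbf z_W=\mathbf H_{WW}^{-1}\big(\mathbf u_W-\mathbf H_{WS}\mathbf z_S\big).$$

Products with $\mathbf H_{SW}$ and $\mathbf H_{WS}$ take one round each. Node 1 stores $\boldsymbol\Sigma^{-1}$. Sending $|S|=O(bL)$ vectors to it and back along shortest paths takes $O(L+\Delta)$ rounds. The total is $O(L+\Delta)=O(R)$, and every message is linear in $\mathbf u$.

Finally, the matrices $\boldsymbol\Omega_a$ of a part have $Ns^2p^2=O((\nu^2+C)p^2)$ entries. Summing over the parts and including $\mathbf H$, $\mathbf A$, $\boldsymbol\Lambda$ and $\boldsymbol\Sigma^{-1}$ gives $O(n^2p^2)$ coefficients. □

### A.4. Proof of Proposition 2

Repeated use of the fundamental theorem of calculus gives

$$\sum_{j=0}^q(-1)^j\binom qj\mathbf x_{k-j}^*=\int_{[0,h]^q}\frac{d^q\mathbf x^*}{dt^q}(t_k-\theta_1-\cdots-\theta_q)\,d\theta ,$$

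which has norm at most $\sigma_qh^q$. Together with (3.2) and $\sum_{j=1}^q\binom qj=2^q-1$, this proves (4.1).

Put $\mathbf d=\mathbf y_k-\mathbf x_k^*$ and $\mathbf c=\mathbf H_k^{-1}\mathbf u_k$. Then

$$\mathbf d-\mathbf c=\mathbf H_k^{-1}\int_0^1\big[\mathbf H_k-\nabla_{\mathbf{xx}}F(\mathbf x_k^*+\theta\mathbf d;t_k)\big]\mathbf d\,d\theta .$$

Hence $\|\mathbf d-\mathbf c\|\le\alpha e_k^2$ and $\|\mathbf c\|\le e_k+\alpha e_k^2$.

Write $\tau=\tau(k)$. Since $k-\tau<2T$, we have $\|\mathbf y_k-\mathbf y_\tau\|\le e_k+e_\tau+2Tvh$, and so

$$\|\mathbf I-\mathbf H_\tau^{-1}\mathbf H_k\|\le\frac{D_1\|\mathbf y_k-\mathbf y_\tau\|+2ThD_2}{m_1}\le\eta_k .$$

By (3.3), $\mathbf c-\mathbf c_{(q+1)}=(\mathbf I-\mathbf H_\tau^{-1}\mathbf H_k)^{q+1}\mathbf c$. The identity $\mathbf x_k-\mathbf x_k^*=(\mathbf d-\mathbf c)+(\mathbf c-\mathbf c_{(q+1)})$ now gives (4.2). □

### A.5. Proof of Theorem 1

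Steps 1 and 3 of Algorithm 1 take at most one round each, and step 5 takes at most $2\Delta$. Step 4 uses at most $q+1$ products with $\mathbf H_k$ and $q+1$ calls to Proposition 1. This gives $O(qR)$ rounds at every sample.

During the initial phase, the gradient step gives $\varepsilon_k\le(1-1/\kappa)e_k$, while $e_k\le\varepsilon_{k-1}+vh$. If the test in step 5 never succeeded, we would have

$$\limsup_k\|\mathbf u_k\|\le M\limsup_ke_k\le M\kappa vh<m_1r,$$

a contradiction. Thus $k_0$ is finite, and strong convexity gives $e_{k_0}\le r$. As $\kappa vh\le r$, it follows that $\varepsilon_k\le e_k\le r$ for $k_0\le k<k_0+T$.

We show by induction that $e_k\le2^qr$ and $\varepsilon_k\le r$ for all $k\ge k_0$. Let $k\ge k_0+T$. Since $T\ge q$, (4.1) and (4.3) give $e_k\le2^qr$. The definition of $r$ and (4.3) then yield

$$\alpha e_k\le2^{-q-2},\qquad\eta_k\le2^{-q}+\tfrac14\le\tfrac12 .$$

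By (4.2),

$$\varepsilon_k\le\Big(2^{-q-2}+\tfrac{17}{16}\,2^{-q-1}\Big)e_k\le2^{-q}e_k\le r,\tag{A.2}$$

which completes the induction.

Let $\bar e$ and $\bar\varepsilon$ be the upper limits of $e_k$ and $\varepsilon_k$; both are finite. From (4.1) and (A.2), $\bar e\le(1-2^{-q})\bar e+\sigma_qh^q$, so $\bar e\le2^q\sigma_qh^q$. Since $\tau(k)\to\infty$, we get $\limsup_k\eta_k=O(h)$, and (4.2) gives

$$\bar\varepsilon\le\alpha\bar e^{\,2}+O(h^{2q+1}).\tag{A.3}$$

In particular $\bar\varepsilon=O(h^{2q})$. Returning to (4.1), we find $\bar e\le\sigma_qh^q+O(h^{2q})$. Substituting this into (A.3) proves (4.4). □

### A.6. Proof of Theorem 2

Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. Put $\delta=c_1h^q$, where $0<c_1\le1$ will be small and independent of $h$.

*The costs for (a) and (b).* Suppose that $\mathcal G$ contains $\Gamma$ node-disjoint paths with $\ell$ edges each. Let $\mathbf x^{\rm first},\mathbf x^{\rm last}\in\mathbb R^{\Gamma p}$ collect the variables at their first and last nodes. For unit vectors $\mathbf w_k\in\mathbb R^{\Gamma p}$, define

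$$F=\frac{m_1}2\|\mathbf x\|^2-\langle\mathbf w(t),\mathbf x^{\rm first}\rangle+\frac{L_1}8\sum_{\text{path edges }(i,j)}\|\mathbf x^i-\mathbf x^j\|^2,\qquad\mathbf w(t)=\delta\sum_{k\ge1}\psi(t/h-k)\,\mathbf w_k .$$

The last term of $F$ is $g$, and the linear term belongs to the functions $f^i$ of the first nodes.

The Laplacian $\mathcal L$ of a path satisfies $0\preceq\mathcal L\preceq4\mathbf I$, so Assumptions 1 and 2 hold. The Hessian is constant, and $\|\mathbf w^{(j)}\|\le c_1\|\psi^{(j)}\|_\infty$ for $j\le q$. Hence Assumptions 3 and 4 hold for small $c_1$. Cramer's rule for a tridiagonal matrix gives

$$(\mathbf x_k^*)^{\rm last}=\chi\delta\,\mathbf w_k,\qquad\chi=\frac{(L_1/4)^\ell}{\det(m_1\mathbf I+\frac{L_1}4\mathcal L)}>0 .$$

It suffices to show that, with $\mathbf w_1,\ldots,\mathbf w_{k-1}$ fixed, some pair $\pm\mathbf w_k$ produces the same outputs at the last nodes. One of the two signs then forces $\varepsilon_k\ge\chi c_1h^q$, and we choose the vectors successively.

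*Part (a).* Take $\Gamma=1$ and a shortest path between two nodes at distance $\Delta$. With fewer than $\Delta$ rounds, the output of the last node does not depend on $\mathbf w_k$.

*Part (b).* Take $\Gamma=Jb\ell$ paths and one further path, the *spine*, each with nodes at positions $0,\ldots,\ell$. Join every path node to the spine node at the same position. With $B=\lceil\ell^{1/J}\rceil\ge2$, add a chord between spine positions $iB^j$ and $(i+1)B^j$ whenever both exist, for $i\ge0$ and $1\le j\le J-1$.

This uses $(\Gamma+1)(\ell+1)\le4Jb\ell^2\le n$ nodes. Attach the remaining nodes as leaves to spine node 0, and give them position 0. By base-$B$ expansion, each spine node is within $JB$ edges of spine node 0. The diameter is therefore at most $2JB+2$.

Fix the earlier samples. Before the first round of sample $k$, only nodes at position 0 have information about $\mathbf w_k$. In round $l$, record the messages sent from positions less than $l$ to positions greater than $l$. They travel on chords, and at most one chord of each span qualifies. Thus at most $J-1$ messages are recorded per round.

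By induction on $l$, the recorded messages determine the state after round $l$ of every node at a position greater than $l$. Indeed, a message received by such a node in round $l$ is either recorded or sent from a position greater than $l-1$.

There are fewer than $\ell$ rounds, so the record determines the outputs at position $\ell$. It consists of fewer than $\ell Jbp=\Gamma p$ real numbers. By regularity, it is a continuous function of $\mathbf w_k$ on the unit sphere of $\mathbb R^{\Gamma p}$. The Borsuk–Ulam theorem gives an antipodal pair with the same record, as required.

*Part (c).* Let $\mu=(m_1+M_1)/2$ and $g=0$. Every scalar coordinate $z$ has cost $\mu z^2/2$, except the first coordinate of node 1. The derivative of its cost is $\mu z-\mu\phi(z,t)$, where

$$\phi(z,t)=\sum_{k\ge1}\psi(t/h-k)\big[s_k\delta+\theta_kc_1\delta^2\psi(z/\delta-s_k)\big],\qquad s_k,\theta_k\in\{-1,1\}.$$

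All first and second derivatives of $\phi$ are $O(c_1)$, uniformly for $h\le1$. Thus Assumptions 1–3 hold for small $c_1$.

For $|t/h-k|\le\frac12$, put $\vartheta=t/h-k$ and $\zeta=z^*(t)/\delta$. The optimality condition becomes

$$\zeta=\psi(\vartheta)\big[s_k+\theta_kc_1\delta\,\psi(\zeta-s_k)\big].$$

If $c_1\|\psi'\|_\infty\le\frac12$, implicit differentiation bounds $d^q\zeta/d\vartheta^q$ in terms of $q$ and $\psi$ only. Hence $d^qz^*/dt^q=O(\delta/h^q)=O(c_1)$, and Assumption 4 holds for small $c_1$.

The coordinate $z_k$ queried at sample $k$ depends only on earlier signs. Choose $s_k$ with $s_kz_k\le0$. Then $|z_k/\delta-s_k|\ge1$, so the returned gradient and Hessian, and therefore the output, do not depend on $\theta_k$. For $c_1\le\frac14$, the minimizing coordinate at $t_k$ is $s_k\delta+\theta_kc_1\delta^2$. One choice of $\theta_k$ therefore forces $\varepsilon_k\ge c_1\delta^2=c_1^3h^{2q}$. □
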